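# Group Pressure as a Homothety: A Short Proof of Consensus in Nonlinear Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the consensus theorem of Zabarianska and Proskurnikov [1]. In their model, finitely many agents average their vector opinions with arbitrary stochastic weights and then move toward a common public opinion, which lies in the convex hull of the current opinions. The theorem guarantees consensus if the minimal conformity levels have a divergent sum. Convergence is exponential if these levels are uniformly positive, and it terminates if at some step they equal one. We derive all three statements, with the original constants, from one inclusion: the next convex hull lies in a copy of the current hull, shrunk toward the public opinion. The inclusion is a geometric form of Doeblin's classical splitting. Here it can be read directly from the update rule, without matrices or estimates for pairs of agents.

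## I. Introduction

Many models of opinion formation, beginning with those of French [2] and DeGroot [3], describe social influence as repeated averaging. Averaging keeps the opinions inside their convex hull, but it need not make them agree. Under bounded confidence [4], for example, a group may split into clusters, and with unequal confidence radii it may even cycle [5].

Pressure to conform, familiar from Asch's experiments [6], works against such disagreement. It has been modeled as a growing penalty for dissent [7] and as a gap between expressed and private opinions [8]. Cheng and Yu [9] modeled it by attracting bounded-confidence agents to the mean opinion of the group. Zabarianska and Proskurnikov [1] then proved that consensus follows for any averaging rule and any public opinion in the current convex hull, provided that the minimal conformity levels have a divergent sum. Their proof estimates the distance between two agents after ordering their conformity levels.

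The underlying contraction has a long history. Stochastic matrices whose rows share a common part have been studied since Markov and Doeblin [10]; for their use in consensus problems, see [11], [12]. Matrix-free arguments track either the range of each coordinate [13] or the nested convex hulls [14]. The closest precedent for our argument is the proof of [5, Theorem 12]. There, Proskurnikov and Zabarianska bound the diameter of a three-agent Hegselmann–Krause system by enclosing the next hull in a shrunken copy of an earlier one. Thus neither the theorem nor this device is new. Our contribution is to show that the device, centered at the public opinion, gives the whole theorem of [1] almost without computation. The proof becomes simpler in three respects.

**First**, each agent is treated alone. Relative to the public opinion, group pressure is multiplication by a number in $[0,1]$, so there is no need to compare two agents.

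**Second**, one inclusion shows that the hulls are nested, that their diameters contract, and that full conformity stops the dynamics. These facts are established one after another in [1].

**Third**, there are no case distinctions, and no result on stochastic matrices or infinite products is needed. Beyond the definition of convexity, we use the properties of a norm, the inequality $1-x\le e^{-x}$, and the convergence of Cauchy sequences.

Section II describes the model. Section III states the theorem, compares the available proofs, and gives the short one. Section IV presents an example in which the estimate is exact, and Section V concludes.

## II. The Model of Averaging under Group Pressure

The model and the notation are those of [1].

**1) Agents and opinions.** At time $t=0,1,\ldots$, agent $i\in\mathcal V=\{1,\ldots,n\}$ holds an opinion $\xi^i(t)\in\mathbb R^d$. We write $\Xi(t)=(\xi^i(t))_{i\in\mathcal V}$ and
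$$
M(t)=\operatorname{conv}\{\xi^1(t),\ldots,\xi^n(t)\}.
$$
Distances are measured in a fixed norm $\|\cdot\|$, which is Euclidean in [1] and may be arbitrary here.

**2) Local averaging.** Each agent forms a point
$$
\eta^i(t)=\sum_{j\in\mathcal V}w_{ij}(t,\Xi(t))\,\xi^j(t)\in M(t). \tag{1}
$$
The weights are nonnegative and satisfy $\sum_j w_{ij}=1$. They are otherwise arbitrary.

**3) Public opinion.** All agents observe the same vector $\xi^{pub}(t)=\xi^{pub}(t,\Xi(t))$.

**Assumption 1.** The public opinion belongs to the convex hull of the current opinions: $\xi^{pub}(t)\in M(t)$ for every $t\ge0$.

**4) Opinion update.** Given conformity levels $p_i(t)\in[0,1]$, the new opinions are
$$
\xi^i(t+1)=p_i(t)\,\xi^{pub}(t)+(1-p_i(t))\,\eta^i(t). \tag{2}
$$

**Definition 1.** The system (1), (2) is called the *opinion dynamics with group pressure* (ODGP).

### The bounded confidence case

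In the model of [9], $\xi^{pub}(t)$ is the arithmetic mean of all opinions. Agent $i$ has a confidence radius $\varepsilon_i>0$, and $\eta^i(t)$ is the arithmetic mean of the opinions $\xi^j(t)$ such that $\|\xi^j(t)-\xi^i(t)\|\le\varepsilon_i$. We call this system the *Hegselmann–Krause (HK) case* of the ODGP.

## III. Consensus from Shrinking Convex Hulls

**Definition 2.** A solution *converges to consensus* if all the opinions $\xi^i(t)$ tend to one and the same vector $\xi^*\in\mathbb R^d$.

Put
$$
p_*(t)=\min_i p_i(t),\qquad q(t)=\prod_{\tau=0}^{t-1}\bigl(1-p_*(\tau)\bigr),\qquad q(0)=1,
$$
and let
$$
R(\Xi)=\max_{i,j}\|\xi^i-\xi^j\|,\qquad R_0=R(\Xi(0)).
$$
The number $R_0$ is the diameter of $M(0)$. Indeed, the difference of two convex combinations of the initial opinions, with weights $\alpha_i$ and $\beta_j$, equals $\sum_{i,j}\alpha_i\beta_j(\xi^i(0)-\xi^j(0))$, and so has norm at most $R_0$.

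Statements (i)–(iii) below contain the whole of [1, Theorem 1].

**Theorem 1.** *Under Assumption 1, every solution of the ODGP satisfies*
$$
\|\xi^i(t)-\xi^j(s)\|\le R_0\,q(t)\qquad\text{for all } i,j\in\mathcal V,\ \ s\ge t\ge 0. \tag{3}
$$
*Moreover, the following statements hold.*

*(i) If $\sum_{t\ge0}p_*(t)=\infty$, the solution converges to consensus.*

*(ii) If $p_*(t)\ge p_0>0$ for all $t$, the convergence is exponential:*
$$
R(\Xi(t))\le R_0(1-p_0)^t,\qquad \|\xi^i(t)-\xi^*\|\le R_0(1-p_0)^t .
$$

*(iii) If $p_*(t_0)=1$, then $\xi^i(t)=\xi^{pub}(t_0)$ for all $i$ and all $t\ge t_0+1$.*

For completeness, we also recover the finite-time result [1, Corollary 1].

**Corollary 1.** *In the HK case, let $\varepsilon=\min_i\varepsilon_i$ and suppose that $\sum_t p_*(t)=\infty$. Then the opinions are equal and constant from some time $T_0$ on, where $T_0$ depends only on $R_0$, $\varepsilon$ and the sequence $p_*$. If $R_0\le\varepsilon$, one can take $T_0=1$. If $R_0>\varepsilon$ and $p_*(t)\ge p_0\in(0,1)$ for all $t$, one can take*
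$$
T_0=1+\left\lceil\frac{\log\varepsilon-\log R_0}{\log(1-p_0)}\right\rceil .
$$

We first explain how the proof relates to other arguments. Nothing in this comparison is used in the proof itself.

### A. Discussion

**First**, consider the proof in [1]. It shows that the hulls are nested and deduces (iii). It then takes two agents with $p_i\ge p_j$, splits their difference as
$$
(p_i-p_j)(\xi^{pub}-\eta^j)+(1-p_i)(\eta^i-\eta^j),
$$
and estimates both terms. Finally, it sets aside the case $p_*=1$ and invokes a criterion for infinite products and the intersection theorem for compact sets. Our replacement of these last tools is routine. The real saving is that the nesting argument and the pairwise calculation are both replaced by inclusion (4) below.

**Second**, there are two classical routes to the theorem. One may choose barycentric coordinates $\alpha_j$ for the public opinion and write a given trajectory as a linear recursion. Its stochastic matrices have entries
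$$
a_{ij}=p_i\alpha_j+(1-p_i)w_{ij}\ge p_*\alpha_j .
$$
This is Doeblin's condition, so the theory of backward products [10]–[12] yields (i). A self-contained proof along these lines must construct the matrices, split off their common part, and control their products. Alternatively, in the manner of Markov and of [13], one may project the opinions on each direction, bound the new maximum and minimum, and then return to the norm. Inclusion (4) expresses the contraction behind both routes, but needs neither coordinates nor projections.

**Third**, the inclusions in [5] are centered at one agent's opinion. They are obtained by finding a weight shared by all agents and redistributing the excess. For the ODGP, the update rule itself supplies the center. Unequal conformity levels are then handled by the fact that a convex set containing the origin contains its shrunken copies.

### B. Proofs of Theorem 1 and Corollary 1

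**Step 1: the inclusion.** Fix $t$, and put $u=\xi^{pub}(t)$ and $C=M(t)-u$. Subtracting $u$ from (2) and using (1), we get
$$
\xi^i(t+1)-u=(1-p_i(t))\,(\eta^i(t)-u)\in(1-p_i(t))\,C .
$$
The set $C$ is convex and, by Assumption 1, contains $0$. Hence $\lambda C\subseteq\mu C$ whenever $0\le\lambda\le\mu$, because $\lambda x$ lies on the segment from $0$ to $\mu x$. All the points $\xi^i(t+1)-u$ therefore lie in the convex set $(1-p_*(t))C$, and
$$
M(t+1)-u\ \subseteq\ (1-p_*(t))\,\bigl(M(t)-u\bigr)\ \subseteq\ M(t)-u. \tag{4}
$$

**Step 2: the theorem.** By (4), the hulls are nested and $\operatorname{diam}M(t)\le R_0\,q(t)$. For $s\ge t$, both $\xi^i(t)$ and $\xi^j(s)$ lie in $M(t)$, which proves (3).

(i) We have $q(t)\le\exp\bigl(-\sum_{\tau<t}p_*(\tau)\bigr)\to0$. By (3), the opinions are Cauchy sequences with a common limit $\xi^*$.

(ii) Here $q(t)\le(1-p_0)^t$. The two bounds follow from (3) with $s=t$ and with $s\to\infty$.

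(iii) At $t=t_0$, inclusion (4) gives $M(t_0+1)=\{\xi^{pub}(t_0)\}$, and all later hulls lie in this one. ∎

**Step 3: the corollary.** The mean opinion satisfies Assumption 1. Since $q(t)\to0$, there is a time $T$ with $R_0\,q(T)\le\varepsilon$. By (3), at that time every agent averages over the whole group, so $\eta^i(T)=\xi^{pub}(T)$ for all $i$. By (2), $M(T+1)$ is a single point, and by nesting we may take $T_0=T+1$. If $R_0\le\varepsilon$, choose $T=0$. Under the hypotheses of the last statement, choose the least integer $T$ with $R_0(1-p_0)^T\le\varepsilon$, which gives the stated formula. ∎

## IV. An Exactly Solvable Example

The short proof loses nothing in the contraction factor. Take any sequence $p(t)\in[0,1]$ and any public opinion satisfying Assumption 1. Let $p_i(t)=p(t)$ for all $i$, and let the agents ignore their peers, so that $\eta^i(t)=\xi^i(t)$. Then (2) applies the same homothety to every opinion. The first inclusion in (4) is an equality, and
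$$
R(\Xi(t))=R_0\,q(t)\qquad\text{for all }t\ge0 .
$$
Thus the factor $q(t)$ in (3) cannot be reduced over the class of all ODGP with a given sequence $p_*$.

Suppose in addition that $R_0>0$, that $p(t)<1$ for all $t$, and that $\sum_t p(t)<\infty$. Choose $t_1$ with $\sum_{t\ge t_1}p(t)\le 1/2$. For $t\ge t_1$,
$$
q(t)\ge q(t_1)\Bigl(1-\sum_{\tau=t_1}^{t-1}p(\tau)\Bigr)\ge \frac{q(t_1)}2>0,
$$
so consensus fails. Hence the sequence $p_*$ alone guarantees consensus exactly when the hypothesis of (i) or of (iii) holds.

## V. Conclusions

When the public opinion lies in the convex hull of the current opinions, one step of the ODGP confines the group to a copy of that hull, scaled by $1-p_*(t)$ about the public opinion. Asymptotic consensus, the exponential rate and finite termination, under their respective hypotheses, all follow from this fact.

The argument gives no contraction at a step when some agent has zero conformity. The behavior of groups with permanent non-conformists, raised as a problem in [1], depends on the local averaging rule and is not addressed here.
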